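\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[margin=2.65cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hS}{\widehat S}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Price Estimation from Auction Win Rates:\\
A Direct Proof of the Mean-Square Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidder who cannot see the market price can estimate it from the fraction of
$N$ randomized bids that win. Gamrani and Pham bound the mean-square error of
this estimator by $1/(4m^2N)$, where $m$ is the least absolute slope of the
win-probability curve. We prove their result at full strength from one order
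comparison and the variance of an average of indicators. The comparison
replaces their two analytic steps, on projections and on inverse functions.
The simplification is minor: their proof is already very short, and we have
not found one based on a different, simpler idea. We also show that the
constant $1/4$ is optimal for every $N$, allow prices outside the estimation
interval, and improve the associated payoff error from $N^{-1/3}$ to
$\sqrt{\log N/N}$.
\end{abstract}

\section{Introduction}

In real-time bidding, a lost auction does not disclose its clearing price.
The outcome is still informative, since bids win less often when the market is
expensive. An agency that places many random bids can therefore read the price
level from its win rate.

Gamrani and Pham \cite{GP} use this signal as the input to a stochastic control
model of media trading. The mathematical result announced in their abstract
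is that the price estimator is consistent, with mean-square error of order
$N^{-1}$. Its precise form is \cite[Proposition~4.1 and Lemma~4.1]{GP}, which
we take as their main theorem.

\paragraph{Related work.}
The closest argument is that of \cite{GP}. It combines three facts: a binomial
variable has variance at most $N/4$, projection onto an interval is
nonexpansive, and the inverse of the win-probability curve is Lipschitz.

Estimation from noisy threshold comparisons is much older. It appears in signal
reconstruction \cite{MC}, system identification \cite{WZY} and sensor networks
\cite{RG}. Wang, Ishwar and Saligrama \cite{WIS} obtain the rate $N^{-1}$ with
uniformly random thresholds. They also mention the device, used below, of
merging threshold and noise into one variable. Locating the root of a monotone
estimating equation by a sign comparison is standard in $M$-estimation
\cite{Huber}. Our payoff estimate follows the proof of
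\cite[Proposition~4.2]{GP}, with an exponential tail bound in place of
Markov's inequality. Audibert and Tsybakov \cite{AT} pair exponential bounds
with an anti-concentration condition in the same way for plug-in classifiers.

\paragraph{Contributions.}
We replace the projection and inverse-function steps by one observation:
if the estimate exceeds the true price, then the observed win rate is at most
the win probability at the estimate. The resulting proof uses no formula for
the bid or noise distribution, and it applies to the estimator of \cite{GP}
with the same constant.

This saves one auxiliary step, but it is a streamlining of the original
argument and falls short of an essentially simpler proof. In particular, the
variance computation is unchanged. We show that the theorem itself implies the
binomial variance bound, which explains why that ingredient remains.

Section~\ref{sec:model} sets up the model. The proof is in
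Section~\ref{subsec:main} and depends on nothing after it.
Section~\ref{subsec:payoff} treats payoffs, Section~\ref{sec:end} concludes,
and Appendix~\ref{app:sharp} proves that the constant is optimal.

\section{The observation model}\label{sec:model}

We describe the exploratory auctions first, and then the estimator built from
their outcomes.

\subsection{Randomized bids and win rates}

At time $t\in[0,T]$, subcampaign $i\in\{1,\dots,N\}$ bids $\alpha^i$ against
the price $S_t+\varepsilon_t^i$, where $S_t$ is the latent market price. It
wins when $U_t^i:=\alpha^i-\varepsilon_t^i$ is at least $S_t$. The observed win
rate and the win-probability curve are
\[
z_t^N=\frac1N\sum_{i=1}^N\mathbf 1_{\{U_t^i\ge S_t\}},
\qquad h_t(s)=\P(U_t^1\ge s).
\]
Fix a compact interval $K=[s_-,s_+]$. We use two assumptions.
\begin{enumerate}
\item[(H1)] The variables $U_t^1,\dots,U_t^N$ are i.i.d., and this family is
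independent of $S_t$.
\item[(H2)] The function $h_t$ is differentiable on $K$, and
$m_t:=\inf_{s\in K}|h_t'(s)|>0$.
\end{enumerate}
Whenever we integrate over time, the processes are understood to be jointly
measurable. A tail probability is nonincreasing, so (H2) and the mean value
theorem give
\begin{equation}\label{eq:slope}
h_t(w)\le h_t(u)-m_t(w-u)\qquad\text{for }u\le w\text{ in }K.
\end{equation}

\begin{remark}
In \cite{GP}, conditionally on $S_t$, the bids and noises are independent,
$\varepsilon_t^i\sim N(0,v_t^2)$ with $v_t>0$, and $\alpha^i$ has density
$q_\lambda(a)=\lambda e^{-\lambda a}/(1-e^{-\lambda A_{\max}})$ on
$[0,A_{\max}]$. These laws do not depend on $S_t$, so (H1) holds. Assumption
(H2) is a hypothesis of \cite[Lemma~4.1]{GP}.
\end{remark}

\subsection{The price estimator}

The estimator of \cite[(4.4)]{GP} clips $z_t^N$ to the interval $h_t(K)$ and
returns the corresponding price. Written out, it is
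\begin{equation}\label{eq:est}
\hS_t^N=
\begin{cases}
s_-,& z_t^N>h_t(s_-),\\
\text{the point $s\in K$ with $h_t(s)=z_t^N$},& h_t(s_+)\le z_t^N\le h_t(s_-),\\
s_+,& z_t^N<h_t(s_+).
\end{cases}
\end{equation}
Under (H2), the point in the middle line exists by continuity and is unique by
\eqref{eq:slope}.

\section{Estimation error and payoff approximation}

\subsection{The mean-square bound}\label{subsec:main}

\begin{theorem}[Gamrani and Pham]\label{thm:main}
Under (H1),
\begin{equation}\label{eq:rate}
\E[z_t^N\mid S_t]=h_t(S_t),\qquad \E|z_t^N-h_t(S_t)|^2\le\frac1{4N}.
\end{equation}
If also (H2) holds and $S_t\in K$ almost surely, then
\begin{equation}\label{eq:mse}
\E|\hS_t^N-S_t|^2\le\frac1{4m_t^2N}.
\end{equation}
\end{theorem}

\begin{proof}
Omit the indices $t$ and $N$. Given $S$, the win rate $z$ is an average of $N$
independent indicators with mean $p=h(S)$. Its conditional mean is $p$ and its
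conditional variance is $p(1-p)/N\le1/(4N)$, which gives \eqref{eq:rate}.

If $\hS>S$, the first line of \eqref{eq:est} is excluded, so
\[
z\le h(\hS)\le h(S)-m(\hS-S)
\]
by \eqref{eq:slope}. If $\hS<S$, the last line is excluded and both
inequalities are reversed. In all cases,
\begin{equation}\label{eq:path}
m\,|\hS-S|\le|z-h(S)|.
\end{equation}
Square and take expectations.
\end{proof}

The other assertions of \cite[Proposition~4.1 and Lemma~4.1]{GP} follow at
once. Both errors tend to zero in $L^2$, hence in probability. If the
respective hypotheses hold at every $t$, Tonelli's theorem gives
\[
\E\int_0^T|z_t^N-h_t(S_t)|^2\,dt\le\frac T{4N},
\qquad
\E\int_0^T|\hS_t^N-S_t|^2\,dt\le\frac T{4m_*^2N},
\]
where the second bound assumes $m_*:=\inf_t m_t>0$.

\paragraph{Prices outside the interval.}
As noted in \cite[Remark~4.1]{GP}, the condition $S_t\in K$ excludes
Ornstein--Uhlenbeck prices. The same comparison handles them. Assume only (H1)
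and (H2), and let $S^K$ be the point of $K$ nearest to $S$. If $\hS>S^K$, then
$\hS>s_-$ and $S^K<s_+$, and the latter forces $S\le S^K$. Hence
\[
z\le h(\hS)\le h(S^K)-m(\hS-S^K)\le h(S)-m(\hS-S^K).
\]
If $\hS<S^K$, all three inequalities are reversed. Thus
$m|\hS-S^K|\le|z-h(S)|$, and \eqref{eq:rate} with the triangle inequality yields
\begin{equation}\label{eq:trunc}
\|\hS_t^N-S_t\|_{L^2}\le\frac1{2m_t\sqrt N}
+\|\operatorname{dist}(S_t,K)\|_{L^2}.
\end{equation}
The last term is a lower bound on the error of every $K$-valued estimator.

\subsection{Payoff of a fixed strategy}\label{subsec:payoff}

Fix a bidding process $\alpha=(\alpha_t)$ for the main campaign, its
performance process $X$, a budget $B_0$ and a margin $\beta>0$. With
$I_t=\mathbf 1_{\{\alpha_t\ge S_t\}}$, the payoff in \cite{GP} is
\[
J(\alpha)=\E\bigg[\int_0^T\big(\beta S_tI_t+f(\alpha_t,S_t,X_t)\big)\,dt
-g\Big(B_0-(1+\beta)\int_0^TS_tI_t\,dt\Big)\bigg],
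\]
which we assume to be well defined and finite. Define $J^N(\alpha)$ by
substituting $\hS_t^N$ for $S_t$ and
$\widehat I_t=\mathbf 1_{\{\alpha_t\ge\hS_t^N\}}$ for $I_t$, leaving $\alpha$
and $X$ unchanged.

We use Hoeffding's inequality \cite{Hoeffding}: if $z$ is the average of $N$
independent $[0,1]$-valued variables, then
$\P(|z-\E z|\ge x)\le2e^{-2Nx^2}$ for all $x>0$.

\begin{proposition}\label{prop:payoff}
Assume that (H1), (H2) and $S_t\in K$ hold for all $t$, with $m_*>0$. Let $f$
be $L_f$-Lipschitz in the price on $K$, uniformly over the values taken by
$(\alpha_t,X_t)$. Let $g$ be $L_g$-Lipschitz on a set containing both terminal
budgets. Suppose that, for some $M,\delta_0>0$ independent of $N$ and each
$\delta\in(0,\delta_0]$,
\begin{equation}\label{eq:anti}
\P(|S_t-\alpha_t|\le\delta)\le M\delta\qquad\text{for a.e. }t.
\end{equation}
Then there is a constant $C$, independent of $N$, such that
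\[
|J(\alpha)-J^N(\alpha)|\le C\sqrt{\frac{\log N}{N}}\qquad(N\ge2).
\]
\end{proposition}

\begin{proof}
After replacing $M$ by $\max(M,1/\delta_0)$, we have \eqref{eq:anti} for all
$\delta>0$. Put $R=\max_{s\in K}|s|$ and
$D_t=|S_t-\hS_t^N|+|S_tI_t-\hS_t^N\widehat I_t|$. The Lipschitz assumptions give
\[
|J(\alpha)-J^N(\alpha)|\le\big(\beta+L_f+(1+\beta)L_g\big)\int_0^T\E D_t\,dt.
\]
When $|S_t-\hS_t^N|\le\delta<|S_t-\alpha_t|$, the two indicators agree and
$D_t\le2\delta$. In every case $D_t\le4R$. So, for a.e.\ $t$,
\begin{equation}\label{eq:split}
\E D_t\le2\delta+4RM\delta+4R\,\P(|S_t-\hS_t^N|>\delta).
\end{equation}
By \eqref{eq:path} and Hoeffding's inequality, applied conditionally on $S_t$,
the last probability is at most $2e^{-2Nm_*^2\delta^2}$. For
$\delta=(2m_*)^{-1}\sqrt{\log N/N}$ this equals $2/\sqrt N$, and the claim
follows.
\end{proof}

This implies the $N^{-1/3}$ bound of \cite[Proposition~4.2]{GP}. If one knows
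only that $\sup_t\E|S_t-\hS_t^N|^2=O(1/N)$, then Markov's inequality in
\eqref{eq:split} with $\delta=N^{-1/3}$ gives that earlier rate, as in
\cite{GP}.

\section{Discussion and conclusion}\label{sec:end}

The pathwise comparison \eqref{eq:path} turns any bound on the sampling error
of the win rate into a bound on the price error. A variance bound gives the
theorem of Gamrani and Pham, and an exponential bound gives
Proposition~\ref{prop:payoff}.

\paragraph{Operational implications.}
The bid and noise distributions enter these estimates only through $m_t$.
Enlarging $K$ reduces the truncation term in \eqref{eq:trunc}, but it may lower
$m_t$ and so increase the sampling term.

\paragraph{Limitations and outlook.}
The proof of Theorem~\ref{thm:main} has the same outline as the original and is
of comparable length. We do not claim that the logarithm in
Proposition~\ref{prop:payoff} is necessary. That proposition requires
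\eqref{eq:anti}, which a strategy optimized for the estimated price need not
satisfy. The separate calibration estimate \cite[Proposition~4.3]{GP} is not
considered here.

\appendix

\section{Optimality of the constant}\label{app:sharp}

\begin{proposition}
Fix $N\ge1$ and $p\in(0,1)$, and let $B$ be binomial with parameters $(N,p)$.
For $0<\eta<\min(p,1-p)$, consider the model of \cite{GP} at a single time, with
\[
A_{\max}=1,\qquad\lambda=\eta,\qquad v=\eta^2,\qquad
K=[\eta,1-\eta],\qquad S=1-p.
\]
Then $m^2\,\E|\hS-S|^2\to\operatorname{Var}(B/N)$ as $\eta\to0$.
\end{proposition}

\begin{proof}
Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution
function. The variable $U^1$ has the continuous density
\[
r(s)=-h'(s)=\int_0^1q_\eta(a)\,\frac1v\,\phi\Big(\frac{a-s}{v}\Big)\,da.
\]
For $s\in K$ we have $[s-\eta,s+\eta]\subset[0,1]$, and therefore
\[
q_\eta(1)\big(2\Phi(1/\eta)-1\big)\le r(s)\le q_\eta(0).
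\]
Both bounds tend to $1$. It follows that $m\to1$, that the mass of $r$ outside
$K$ tends to $0$, and hence that
$e_\eta:=\sup_{s\in K}|h(s)-(1-s)|\to0$.

Since $z\in[0,1]$, $h(\eta)\ge1-\eta-e_\eta$ and $h(1-\eta)\le\eta+e_\eta$,
definition \eqref{eq:est} gives $|h(\hS)-z|\le\eta+e_\eta$. Thus
\[
|(S-\hS)-(z-p)|=|1-\hS-z|\le\eta+2e_\eta.
\]
Finally, $Nz$ is binomial with success probability $h(1-p)\to p$, so
$\E|z-p|^2\to\E|B/N-p|^2$. The triangle inequality in $L^2$ completes the proof.
\end{proof}

Taking $p=1/2$ shows that the constant $1/4$ in \eqref{eq:mse} cannot be
lowered for any $N$, even in the model of \cite{GP}. Taking $p$ arbitrary shows
that \eqref{eq:mse} in that model implies $\operatorname{Var}(B)\le N/4$.

\end{document}
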